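\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\SR}{\mbox{SIMPLE-REGRET}}
\newcommand{\ZR}{\mbox{ZERO-REGRET}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\bits}{bits}

\title{Decision-focused predictions with zero pessimistic regret:\\ a complexity dichotomy}
\author{Claude}
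\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor of uncertain costs can be trained to minimize the regret of the decisions it induces. Bucarey L\'opez, Calder\'on, Mu\~noz and Semet proved that this pessimistic bilevel problem is NP-complete for linear predictors and linear programs, and conjectured that it stays hard when one only asks for zero regret. We determine the complexity for each fixed feasible polytope. Zero regret is decidable in polynomial time if the normal fan of the polytope is locally convex. For every other polytope it is NP-complete, and it is even NP-hard to tell zero regret from regret above a positive constant. All zonotopes fall in the first class, and all $0/1$ polytopes other than affine cubes fall in the second. With a general threshold, the problem is NP-complete over every polytope with more than one point. When the polytope is part of the input, two observations and one feature suffice to make zero regret NP-complete for bipartite matching, and $\Sigma_2^P$-complete for binary programs. We also characterize the nominal problems for which membership in NP holds.
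\end{abstract}

\section{Introduction}

The costs in an optimization model are often unknown when the decision is due, and must be predicted from features. A small prediction error may change the decision, while a large one may leave it untouched. For this reason, \emph{decision-focused learning} scores a predictor by its \emph{regret}, the extra cost paid for acting on the prediction instead of the true costs \cite{EG}.

Minimizing the empirical regret is a pessimistic bilevel problem. Bucarey L\'opez, Calder\'on, Mu\~noz and Semet \cite{BCMS} studied it for linear predictors and for nominal problems given as explicit linear programs. Their main theorem places the decision version in NP, and hence makes it NP-complete. They also showed that zero regret can be recognized in polynomial time if each observed cost vector has a unique optimal solution. Without uniqueness, they conjectured NP-hardness.

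These statements concern the worst case over all nominal problems. In an application, the nominal problem is usually fixed and only the data change. We therefore ask \emph{which} nominal problems make training hard, and how much data is needed for hardness to appear.

Our results are as follows. (i) We show that regret minimization is in NP exactly when lower bounds for the nominal problem have short certificates (Theorem~\ref{thm:membership}). (ii) We replace the uniqueness assumption of \cite{BCMS} by a weaker convexity condition on the optimal faces (Theorem~\ref{thm:poly}). (iii) We prove that any one face violating this condition, in any polytope, makes zero regret NP-hard, with a constant gap (Theorem~\ref{thm:hard}). (iv) We deduce our main result, a complete classification of fixed polytopes (Theorem~\ref{thm:dichotomy}). (v) For variable polytopes, we find the least number of observations that gives NP-completeness: two for linear models and three for models with an intercept. Two observations also give $\Sigma_2^P$-completeness for binary programs (Theorem~\ref{thm:few}).

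\subsection{Problem setting}

We use the model of \cite{BCMS}. Let $V\subseteq\R^n$ be a non-empty rational polytope. For $c\in\R^n$, let $z^*(c)=\min_{v\in V}c^\top v$, and let $V^*(c)$ be the face on which the minimum is attained. The loss of a prediction $y$ against the true cost $c$ is
\[
\ell(y,c)=\max_{v\in V^*(y)}c^\top v-z^*(c)\ \geq 0 .
\]
A dataset $\D=\{(x^i,c^i)\}_{i=1}^N$ is a list of observations with features $x^i\in\Q^K$ and costs $c^i\in\Q^n$. A linear model is a matrix $\omega\in\R^{n\times K}$, and
\[
\Regret(\D,\omega)=\frac1N\sum_{i\in[N]}\ell(\omega x^i,c^i),\qquad
\OPT(\D)=\min_\omega\Regret(\D,\omega).
\]
Each loss is attained at a vertex of $V$, so the regret takes finitely many values and the minimum exists. The model \emph{has an intercept} if the first feature of every observation equals $1$.

All faces in this paper are non-empty. For a face $F$ and a vertex $u$, define
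\[
U_F=\{y: V^*(y)\subseteq F\},\qquad C_u=\{y: u\in V^*(y)\}.
\]
Thus $C_u$ is the inner normal cone at $u$, and
\begin{equation}\label{eq:zero}
\ell(y,c)=0\iff y\in U_{V^*(c)} .
\end{equation}
The set $U_u$ is defined by the inequalities $y^\top(w-u)>0$ for the vertices $w\neq u$. It is a non-empty open convex cone with closure $C_u$. For a general face, with unions taken over vertices,
\begin{equation}\label{eq:facts}
\R^n\setminus U_F=\bigcup_{w\notin F}C_w,\qquad
\cl U_F=\bigcup_{u\in F}C_u,\qquad
U_w\cap\cl U_F=\emptyset\quad(w\notin F).
\end{equation}
The middle identity holds because $\bigcup_{u\in F}U_u\subseteq U_F\subseteq\bigcup_{u\in F}C_u$. By \eqref{eq:facts}, $U_F$ is open, and every point outside it is a limit of points outside $\cl U_F$. Hence $U_F=\inte\cl U_F$.

\begin{definition}
The polytope $V$ has a \emph{locally convex normal fan} if $U_F$ is convex for every face $F$.
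\end{definition}

Since $U_{F\cap F'}=U_F\cap U_{F'}$, it is enough to check facets. For simple polytopes, this is the notion that Leung and Reiner \cite{LR} introduced to study signatures of toric varieties.

\subsection{Importance of the shape of the polytope}\label{sec:example}

Take $c=(0,1)^\top$. Over the unit square, the optimal face for $c$ is the bottom edge, and a prediction $y$ has zero loss exactly when $y_2>0$. This is a linear condition on the model.

Now take the trapezoid with vertices $(0,0)$, $(3,0)$, $(2,1)$, $(1,1)$. The optimal face is again the bottom edge. The prediction $p=(2,-1)^\top$ selects $(0,0)$ and the prediction $q=(-2,-1)^\top$ selects $(3,0)$, so both have zero loss. Their average selects the top edge and has loss $1$. The observation now imposes a disjunction.

Theorem~\ref{thm:dichotomy} shows that zero regret is polynomial over the square and NP-complete over the trapezoid. The answer therefore depends on more than the combinatorial type of $V$.

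\subsection{Literature Review}

\paragraph{Bilevel optimization.}
Linear bilevel optimization is NP-hard \cite{Jer} and belongs to NP \cite{Buc}. With integer variables, bilevel and pricing problems are $\Sigma_2^P$-complete \cite{SC}. So are many interval min-max regret problems \cite{GOW}, in which one chooses a solution and there is no predictor.

Section~\ref{sec:few} is related to \emph{partial inverse optimization}, where one seeks costs within given bounds for which some optimal solution uses or avoids prescribed elements. Gr\"une et al.\ \cite{GHJ} prove $\Sigma_2^P$-completeness for a large class of these problems, extending work of Johannes and Orlin, and they survey NP-hard cases with tractable followers. Our parameters are unrestricted and ties are broken pessimistically. We use one observation to impose sign constraints, and then apply a hardness theorem of Casel et al.\ \cite{CFKMS} on maximal matchings.

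\paragraph{Decision-focused learning.}
Elmachtoub and Grigas \cite{EG} introduced the pessimistic loss and observed that it generalizes the 0-1 loss, which gives NP-hardness for general thresholds. Exact bilevel methods are developed in \cite{BCMS} for linear programs and in \cite{JPY} for binary programs.

One hard case of our dichotomy is known in another language. If $V$ is a triangle, zero regret asks for a three-class linear classifier consistent with labels of the forms ``class $j$'' and ``not class $j$''. Beygelzimer et al.\ \cite[Appendix H]{BPSTWZ} prove such a weak labeling problem NP-complete. It is closely related to separation by two hyperplanes \cite{Meg,BR}. Through this translation, the bare conjecture of \cite{BCMS} can be obtained from earlier work, and we do not claim the triangle as new. Those reductions are specific to the triangle. Theorem~\ref{thm:hard} applies to every non-convex set $U_F$ of every polytope. We know of no earlier classification of this kind.

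\section{Complexity results}

\begin{definition}
Given $\D$, $V$ and $M\in\Q$, the problem $\SR$ of \cite{BCMS} asks whether $\OPT(\D)\le M$. We call the case $M=0$ $\ZR$.
\end{definition}

Unless stated otherwise, $V$ is given by a list of inequalities $a_j^\top v\ge b_j$.

\subsection{Membership in NP}

The proof in \cite{BCMS} uses one dual variable per inequality, so it needs a short linear description of $V$. We first remove this requirement.

By a \emph{family} $\mathcal V$ we mean a set of strings recognizable in polynomial time. Each string specifies a dimension $n$ and a polytope $V=\conv Z$, where $Z\subseteq\Q^n$ is finite and non-empty. The points of $Z$ have size polynomial in the length of the string, and membership in $Z$ can be tested in polynomial time. Explicit linear programs form a family, with $Z$ the vertex set. So do binary programs, with $Z=\{v\in\{0,1\}^n:Av\ge b\}$ and one feasible point included in the string.

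Let VALID be the problem of deciding, given $V\in\mathcal V$ and rational $y,t$, whether $y^\top v\ge t$ for all $v\in V$. It is in coNP for every family.

\begin{theorem}\label{thm:membership}
Over any family, $\SR$ belongs to $\Sigma_2^P$. It belongs to NP if and only if VALID does.
\end{theorem}

\begin{proof}
Let $\hat\omega$ be any model. Put $Z^i=Z\cap V^*(\hat\omega x^i)$ and choose $u^i\in Z^i$. Consider the following linear system in $\omega$, for all $i\in[N]$:
\[
(\omega x^i)^\top(z-u^i)=0\quad(z\in Z^i),\qquad
(\omega x^i)^\top(z-u^i)\ge1\quad(z\in Z\setminus Z^i).
\]
A positive multiple of $\hat\omega$ solves it, and every solution has the same optimal faces as $\hat\omega$. A feasible rational system in $d$ variables whose rows have size at most $\varphi$ has a solution of size polynomial in $d$ and $\varphi$, whatever the number of rows \cite[Theorem 10.2]{Sch}. Hence some optimal $\omega$ has polynomial size. After scaling, we may also assume that each $y^i=\omega x^i$ is integral.

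Choose a polynomially bounded $\nu$ such that each point of $Z$ has entries of absolute value at most $2^\nu$ and a common denominator at most $2^\nu$. Let $\eta_i=2^{-3\nu-1}/(1+\|c^i\|_1)$. Distinct values of $(y^i)^\top z$ on $Z$ differ by at least $2^{-2\nu}$, whereas $\eta_i(c^i)^\top z$ varies by less than $2^{-2\nu}$. So every minimizer of $y^i-\eta_ic^i$ over $Z$ maximizes $c^i$ over $V^*(y^i)$.

The answer is therefore ``Yes'' exactly when there are such an $\omega$ and points $v^i,w^i\in Z$ for which $\frac1N\sum_i(c^i)^\top(v^i-w^i)\le M$, each $v^i$ minimizes $y^i-\eta_ic^i$, and each $w^i$ minimizes $c^i$. These $2N$ optimality claims are instances of VALID. This proves membership in $\Sigma_2^P$, and in NP when VALID is in NP.

Conversely, suppose $\SR$ is in NP. On the single observation $(0,y)$, every model has regret $\max_Vy^\top v-\min_Vy^\top v$. To certify that $y^\top v\ge t$ is valid, give points $v^-,v^+\in Z$ with $y^\top v^-\ge t$, and a certificate that this regret is at most $y^\top(v^+-v^-)$. That bound holds exactly when $v^-$ is a minimizer and $v^+$ is a maximizer. Hence VALID is in NP.
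\end{proof}

\begin{corollary}
$\SR$ is in NP over every family that admits polynomial-time linear optimization.
\end{corollary}

This includes matchings in general graphs, which have no linear formulation of polynomial size \cite{Rot}.

\subsection{Polynomial-time solvable cases}

For a face $F$, let $J(F)$ index the inequalities that are tight at \emph{some} point of $F$. An edge $[u,w]$ of $V$ \emph{leaves} $F$ if $u\in F$ and $w\notin F$.

\begin{lemma}\label{lem:convex}
The following are equivalent.
\begin{enumerate}
\item[(a)] $U_F$ is convex.
\item[(b)] $U_F=\{\sum_{j\in J(F)}\rho_ja_j:\rho_j>0\text{ for all }j\in J(F)\}$.
\item[(c)] For each edge $[u,w]$ leaving $F$, there is $\eta>0$ with $F+\eta(w-u)\subseteq V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q$ be the cone generated by $\{a_j:j\in J(F)\}$. By linear programming duality, $C_u$ is generated by the rows tight at $u$. A row tight somewhere on $F$ is tight at a vertex of $F$. Hence $Q=\conv\cl U_F$ by \eqref{eq:facts}. In particular, $Q$ is full-dimensional, and the right-hand side of (b) is $\inte Q$.

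If (a) holds, then $Q=\cl U_F$ and $U_F=\inte Q$, which is (b). Clearly (b) implies (a).

Rows outside $J(F)$ have positive minimum slack on $F$. So (c) says that $a_j^\top(w-u)\ge0$ for every $j\in J(F)$ and every edge $[u,w]$ leaving $F$. Suppose (b) holds and one such inequality fails. Choose $y$ with $V^*(y)=[u,w]$. For small $\eta>0$, the vector $y+\eta a_j$ lies in $Q=\cl U_F$ and has the unique minimizer $w$. This contradicts \eqref{eq:facts}.

Finally, suppose (c) holds and let $y\in\inte Q$. Then $y^\top(w-u)>0$ for every edge $[u,w]$ leaving $F$. A vertex minimizing $y$ over $F$ thus has no improving edge in $V$, so $V^*(y)$ meets $F$. The graph of $V^*(y)$ is connected, and none of its edges can leave $F$. Hence $y\in U_F$. The reverse inclusion holds since $U_F$ is an open subset of $Q$. This proves (b).
\end{proof}

\begin{assumption}\label{ass:convex}
For each $i\in[N]$, the set $U_{F^i}$ is convex, where $F^i=V^*(c^i)$.
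\end{assumption}

This holds when every $F^i$ is a vertex, which is the case solved in \cite{BCMS}. The next algorithm reduces to theirs in that case.

\begin{theorem}\label{thm:poly}
On inputs satisfying Assumption~\ref{ass:convex}, $\ZR$ is solvable in polynomial time, even when $V$ is part of the input.
\end{theorem}

\begin{proof}
Compute $J(F^i)$ by minimizing each slack over $F^i$. By \eqref{eq:zero}, Lemma~\ref{lem:convex} and scaling, zero regret is attainable exactly when the linear system
\[
\omega x^i=\sum_{j\in J(F^i)}\rho^i_ja_j,\qquad \rho^i_j\ge1\qquad(i\in[N],\ j\in J(F^i))
\]
is feasible.
\end{proof}

\subsection{NP-hard cases}

We now show that Assumption~\ref{ass:convex} cannot be relaxed by admitting even one more face.

\begin{theorem}\label{thm:hard}
Fix a rational polytope $V$ and a face $F$ such that $U_F$ is not convex. There is $\varepsilon>0$ for which it is NP-hard to distinguish $\OPT(\D)=0$ from $\OPT(\D)\ge\varepsilon$. This holds even if the model has an intercept, each $V^*(c^i)$ is either $F$ or a vertex, and all entries of $\D$ come from a fixed finite set.
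\end{theorem}

The difficulty is that an observation imposes only an open, scale-invariant condition on $\omega$. It cannot fix a parameter or impose an equation. We get around this by first imposing infinitely many observations, which force blocks of $\omega$ to be multiples of the identity. The face $F$ then makes the multipliers binary, and compactness returns us to a finite dataset.

Call a full-dimensional polytope a \emph{product} if an invertible rational linear map sends it to $V_1\times V_2$, with both factors of positive dimension. The next lemma uses an eigenvector argument familiar from the study of indecomposable cones \cite{LS}.

\begin{lemma}\label{lem:rigid}
Let $V$ be full-dimensional and not a product. If $W\in\R^{n\times n}$ satisfies $WC_u\subseteq C_u$ for every vertex $u$, then $W=\lambda I$ for some $\lambda\ge0$.
\end{lemma}

\begin{proof}
Let $G$ be a facet with rational inner normal $a_G$. The intersection of the cones $C_u$ with $u\in G$ is the ray generated by $a_G$. Hence $Wa_G=\lambda_Ga_G$ with $\lambda_G\ge0$. The facet normals span $\R^n$, because $V$ is bounded.

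Suppose the $\lambda_G$ are not all equal. Let $E_1$ be spanned by the normals with one chosen eigenvalue, and $E_2$ by the other normals. Then $\R^n=E_1\oplus E_2$. Let the rows of a matrix $R$ be a rational basis of $E_1$ followed by one of $E_2$. In the coordinates $Rv$, each facet inequality involves only one of the two blocks. So $V$ is a product, a contradiction.
\end{proof}

We use features $x=(1,\xi_0,\xi_1,\dots,\xi_m)$ with $\xi_k\in\Q^n$. Accordingly, we write $\omega=(h,W_0,\dots,W_m)$ with $h\in\R^n$ and $W_k\in\R^{n\times n}$, so that
\[
\omega x=h+\sum_{k=0}^mW_k\xi_k .
\]
A vector $t\in\{0,1\}^m$ is encoded by the model $\omega^t=(0,I,t_1I,\dots,t_mI)$. An arbitrary model is decoded as $\bits(\omega)\in\{0,1\}^m$, whose $k$-th entry is $1$ exactly when $\|W_k\|>\|W_0\|/2$. Here $\|\cdot\|$ is the Frobenius norm.

\begin{lemma}\label{lem:gadget}
Let $V$ be full-dimensional and not a product, and let $U_F$ be non-convex. For every non-empty $T\subseteq\{0,1\}^3$, there is a finite dataset $\D_T$, with features as above for $m=3$, such that:
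\begin{enumerate}
\item[(a)] the optimal face of each cost vector in $\D_T$ is $F$ or a vertex;
\item[(b)] $\Regret(\D_T,\omega^t)=0$ for every $t\in T$;
\item[(c)] if $\Regret(\D_T,\omega)=0$, then $\bits(\omega)\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
As in definability arguments for constraint satisfaction \cite{JCG}, we collect all constraints that the intended solutions satisfy. Call a rational observation $(x,c)$ \emph{admissible} if its first feature is $1$, the face $V^*(c)$ is $F$ or a vertex, and $\ell(\omega^tx,c)=0$ for all $t\in T$. The admissible observations are countable, so we can list them. Every initial segment of the list satisfies (a) and (b).

Suppose no initial segment satisfies (c). For each $r$, choose a model $\omega_r$ that has zero loss on the first $r$ observations and has $\bits(\omega_r)\notin T$. For a vertex $u$ and a rational $g\in U_u$, the observation $((1,g,0,0,0),g)$ is admissible, and the zero model has positive loss on it. So $\omega_r\ne0$ for large $r$. Positive scaling preserves both losses and bits. After normalizing and passing to a subsequence, we may assume
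\[
\omega_r\to\omega=(h,W_0,W_1,W_2,W_3)\neq0 .
\]
By \eqref{eq:zero},
\begin{equation}\label{eq:limit}
\omega x\in\cl U_{V^*(c)}\qquad\text{for every admissible }(x,c).
\end{equation}

\emph{Step 1: the blocks are scalar.} Let
\[
\mathcal A=\{\alpha\in\R^4:\alpha_0+\alpha_1t_1+\alpha_2t_2+\alpha_3t_3\ge0\text{ for all }t\in T\},
\]
and put $W(\alpha)=\sum_{k=0}^3\alpha_kW_k$. Take a rational $\alpha$ satisfying all these inequalities strictly, a vertex $u$, and a rational $g\in U_u$. On the features $x=(1,\alpha_0g,\alpha_1g,\alpha_2g,\alpha_3g)$, each $\omega^t$ with $t\in T$ predicts a positive multiple of $g$. So $(x,g)$ is admissible. Such $\alpha$ are dense in $\mathcal A$, and such $g$ are dense in $C_u$. By \eqref{eq:limit} and continuity,
\[
h+W(\alpha)g\in C_u\qquad\text{for all vertices $u$, all }\alpha\in\mathcal A\text{ and all }g\in C_u .
\]
Taking $g=0$ shows that every vertex minimizes $h$. As $V$ is full-dimensional, $h=0$. By Lemma~\ref{lem:rigid}, each $W(\alpha)$ with $\alpha\in\mathcal A$ is a non-negative multiple of $I$.

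The four unit vectors belong to $\mathcal A$. Thus $W_k=\lambda_kI$ for a vector $\lambda\in\R^4$ with $\alpha^\top\lambda\ge0$ for all $\alpha\in\mathcal A$. By Farkas' lemma, $\lambda$ is a non-negative combination of the vectors $(1,t)$, $t\in T$. Since $\omega\ne0$, we obtain
\[
\omega=\lambda_0\,(0,I,s_1I,s_2I,s_3I)\qquad\text{with }\lambda_0>0,\ s\in\conv T .
\]

\emph{Step 2: the scalars are binary.} The set $U_F$ is invariant under positive scaling and is not convex. So there are $p,q\in U_F$ with $p+q\notin U_F$. By \eqref{eq:facts}, $p+q\in C_w$ for some vertex $w\notin F$. Since $U_F$ and $U_w$ are open and $C_w=\cl U_w$, we can perturb $p$ and $q$ to get
\[
p,q\in U_F\cap\Q^n,\qquad p+q\in U_w .
\]
Fix a rational $f$ with $V^*(f)=F$.

Suppose $0<s_k<1$ for some $k$. For rational $\beta,\gamma>0$, let $x$ have first entry $1$, blocks $\xi_0=\beta p$ and $\xi_k=\gamma q-\beta p$, and zeros elsewhere. Each $\omega^tx$ equals $\beta p$ or $\gamma q$, so $(x,f)$ is admissible. On the other hand,
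\[
\omega x=\lambda_0\bigl(\beta(1-s_k)\,p+\gamma s_k\,q\bigr).
\]
Choose $\beta$ close to $1/(1-s_k)$ and $\gamma$ close to $1/s_k$. Then $\omega x\in U_w$, which is disjoint from $\cl U_F$. This contradicts \eqref{eq:limit}.

\emph{Step 3: conclusion.} We have shown that $s\in\{0,1\}^3\cap\conv T=T$ and $\omega=\lambda_0\omega^s$. The map $\bits$ equals $s$ on a neighborhood of this model. Hence $\bits(\omega_r)\in T$ for large $r$, contrary to the choice of $\omega_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use induction on $n$ and distinguish three cases.

\emph{Case 1: $V$ is full-dimensional and not a product.} By H\aa stad's theorem \cite{Has}, it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which every assignment violates at least a tenth of the clauses.

There are eight sign patterns for a clause. For each, fix the dataset $\D_T$ of Lemma~\ref{lem:gadget}, where $T$ is its set of satisfying triples. These datasets depend only on $V$ and $F$, so they are constants of the reduction. Let $L$ be the largest of their sizes. Let $\delta$ be the least positive value of $c^\top u-z^*(c)$ over their cost vectors $c$ and the vertices $u$. Every positive loss on these datasets is at least $\delta$.

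Take a formula with $m$ variables and $R$ clauses. For each clause, on variables $k_1,k_2,k_3$, add a copy of its dataset $\D_T$. In this copy, place the blocks $\xi_1,\xi_2,\xi_3$ in positions $k_1,k_2,k_3$ and pad with zeros, so that the prediction is
\[
h+W_0\xi_0+W_{k_1}\xi_1+W_{k_2}\xi_2+W_{k_3}\xi_3 .
\]
The resulting dataset has $N\le LR$ observations.

If $t$ satisfies the formula, then $\omega^t$ has zero regret by Lemma~\ref{lem:gadget}(b). Suppose instead that every assignment violates at least $R/10$ clauses, and let $\omega$ be any model. By Lemma~\ref{lem:gadget}(c), each clause violated by $\bits(\omega)$ has an observation with positive loss in its own copy. So the regret is at least $\varepsilon=\delta/(10L)$.

\emph{Case 2: $V$ is not full-dimensional.} Write $V=v_0+BV'$, where $V'$ is full-dimensional in a smaller space, $v_0$ is rational, and $B$ is rational with independent columns. Let $F'$ be the face corresponding to $F$. Then $y\in U_F$ if and only if $B^\top y\in U_{F'}$, so $U_{F'}$ is not convex. Moreover,
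\[
\ell_V(y,c)=\ell_{V'}(B^\top y,B^\top c).
\]
Take the hard instances over $V'$ and lift their costs by a fixed rational right inverse of $B^\top$. The map $\omega\mapsto B^\top\omega$ is onto, so $\OPT$ is preserved. So are the restrictions in the statement.

\emph{Case 3: $V$ is a product.} The argument of Case 2 also applies to an invertible change of coordinates. So assume $V=V_1\times V_2$. Then $F=F_1\times F_2$ and $U_F=U_{F_1}\times U_{F_2}$, and we may assume $U_{F_1}$ is not convex. Choose rational $f$ and $g$ such that $V_2^*(f)=F_2$ and $V_2^*(g)$ is a vertex of $F_2$.

Take a hard instance for $(V_1,F_1)$. Extend each cost $c$ to $(c,f)$ if $V_1^*(c)=F_1$, and to $(c,g)$ otherwise. The new optimal faces are $F$ or vertices. Losses add over the two factors, and the two blocks of rows of $\omega$ can be chosen independently. Using the intercept, the second block can predict $g$ on every observation, which has zero loss. So $\OPT$ is again preserved.
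\end{proof}

\subsection{A dichotomy for fixed polytopes}

We can now state our main result.

\begin{theorem}\label{thm:dichotomy}
Fix a rational polytope $V$ with more than one point.
\begin{enumerate}
\item[(a)] If the normal fan of $V$ is locally convex, then $\ZR$ over $V$ is in P.
\item[(b)] Otherwise, $\ZR$ over $V$ is strongly NP-complete. Moreover, for some $\varepsilon>0$ it is NP-hard to distinguish $\OPT(\D)=0$ from $\OPT(\D)\ge\varepsilon$.
\item[(c)] In both cases, $\SR$ over $V$ is NP-complete, and it is NP-hard to approximate $\OPT(\D)$ within any constant factor.
\end{enumerate}
\end{theorem}

\begin{proof}
Membership in NP follows from \cite{BCMS} or from Theorem~\ref{thm:membership}. Part (a) follows from Theorem~\ref{thm:poly}, and part (b) from Theorem~\ref{thm:hard}. The hardness in (c) is proved in Appendix A.
\end{proof}

Lemma~\ref{lem:convex}(c) is a finite test that tells which case applies. We carry it out for three classes in Appendix B.

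\begin{corollary}\label{cor:classes}
Fix a rational polytope $V$.
\begin{enumerate}
\item[(a)] If $V$ is a zonotope, such as a box or a permutahedron, then $\ZR$ is in P.
\item[(b)] If $V$ is a polygon, then $\ZR$ is in P when every two consecutive interior angles sum to at least $\pi$. It is NP-complete otherwise.
\item[(c)] If $V$ is a $0/1$ polytope, then $\ZR$ is in P when $V$ is affinely isomorphic to a cube. It is NP-complete otherwise.
\end{enumerate}
\end{corollary}

For example, consider corner-to-corner shortest paths on the directed $5\times5$ grid used in the experiments of \cite{BCMS}. The path polytope has $\binom84=70$ vertices, so it is not a cube. Zero regret is NP-complete on this one graph.

\section{Hardness with few observations}\label{sec:few}

So far, the polytope was fixed and the dataset grew. We now let the polytope vary and fix the features completely. We write $\one_S$ for the indicator vector of $S$, and compare vectors coordinatewise.

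\begin{lemma}\label{lem:two}
Let $Z\subseteq\{0,1\}^n$ contain $0$ and all unit vectors, let $V=\conv Z$, and let $S\subseteq[n]$. The dataset
\[
(x^1,c^1)=(1,\one),\qquad(x^2,c^2)=(-1,\one_S)
\]
admits zero regret if and only if some maximal element of $Z$ vanishes on $S$.
\end{lemma}

\begin{proof}
Here $\omega\in\R^n$. The first loss is zero exactly when $V^*(\omega)=\{0\}$, that is, when all entries of $\omega$ are positive. The second is zero exactly when every maximizer of $\omega$ over $Z$ vanishes on $S$. A maximizer of a positive vector is a maximal element, which proves one direction.

Conversely, let $z$ be maximal and vanish on $S$. Put $\omega=\one+nz$. Any other point of $Z$ misses a coordinate in the support of $z$. It loses at least $n+1$ there and gains at most $n$ elsewhere. So $z$ is the unique maximizer.
\end{proof}

\begin{theorem}\label{thm:few}
When $V$ is part of the input, $\ZR$ is:
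\begin{enumerate}
\item[(a)] NP-complete for $N=2$ and $K=1$, over matching polytopes of bipartite graphs of maximum degree three;
\item[(b)] $\Sigma_2^P$-complete for $N=2$ and $K=1$, over binary programs;
\item[(c)] NP-complete for $N=3$, with an intercept and one further feature, over explicit linear programs.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:membership}.

(a) Given a bipartite graph of maximum degree three and a set $S$ of edges, it is NP-complete to decide whether some inclusion-wise maximal matching avoids $S$ \cite[Theorem 25]{CFKMS}. Apply Lemma~\ref{lem:two} to the incidence vectors of matchings. Their convex hull is described by the degree and non-negativity constraints.

(b) It is $\Sigma_2^P$-complete to decide $\exists\alpha\,\forall\beta\,\neg\phi(\alpha,\beta)$, where $\phi$ is in conjunctive normal form \cite{Wra}. We may assume that $\alpha$ has at least one coordinate. In binary coordinates $v=(\alpha,\alpha',\beta,\zeta)$, let
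\[
Z_0=\{(\alpha,\one-\alpha,0,0)\}\ \cup\ \{(\alpha,\one-\alpha,\beta,1):\phi(\alpha,\beta)\text{ holds}\}.
\]
This set is defined by the clauses $\alpha_j\vee\alpha_j'$, $\neg\alpha_j\vee\neg\alpha_j'$ and $\zeta\vee\neg\beta_k$, together with $\neg\zeta\vee D$ for each clause $D$ of $\phi$. Replace each clause $D'$ in this list by the clauses $\neg v_j\vee\neg v_k\vee D'$ for all $j<k$. The new clauses define the set $Z$ consisting of $Z_0$, the origin and the unit vectors. Writing each clause as a linear inequality gives a binary program of polynomial size.

Let $S$ consist of the coordinates of $\beta$ and $\zeta$. Every point of $Z$ that vanishes on $S$ is at most some point $(\alpha,\one-\alpha,0,0)$. The latter point is maximal exactly when no $\beta$ satisfies $\phi(\alpha,\beta)$. Lemma~\ref{lem:two} completes the reduction.

(c) See Appendix C.
\end{proof}

These values of $N$ cannot be lowered. With one observation, the model can predict $c^1$ if $x^1\ne0$, and all models agree if $x^1=0$. With an intercept and two observations, either $x^1$ and $x^2$ are linearly independent and both costs can be predicted exactly, or $x^1=x^2$. In the latter case, it is best to select a vertex minimizing $c^1+c^2$. In all these cases, $\OPT(\D)$ is obtained from at most three nominal problems.

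\section{Conclusions}

For a fixed nominal problem, local convexity of the normal fan determines the complexity of zero regret. If it holds, one linear program decides the question. If it fails at any face, observations can express every Boolean clause. Among $0/1$ problems, only affine cubes are tractable, unless $\mathrm{P}=\mathrm{NP}$. For variable nominal problems, membership in NP extends to every polynomially solvable family. It does not extend to binary programs unless the polynomial hierarchy collapses.

Our compactness argument gives no explicit value for the gap $\varepsilon$, and it would be useful to bound it in terms of the geometry of $V$. We also leave open the complexity of testing Assumption~\ref{ass:convex} when $V$ is part of the input.

\begin{thebibliography}{99}\small

\bibitem{BGLR} M.~Bellare, S.~Goldwasser, C.~Lund, and A.~Russell. Efficient probabilistically checkable proofs and applications to approximation. In \emph{STOC}, 1993.

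\bibitem{BPSTWZ} A.~Beygelzimer, D.~P\'al, B.~Sz\"or\'enyi, D.~Thiruvenkatachari, C.-Y.~Wei, and C.~Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. In \emph{ICML}, 2019. arXiv:1902.02244.

\bibitem{BR} A.~Blum and R.~Rivest. Training a 3-node neural network is NP-complete. \emph{Neural Networks}, 5:117--127, 1992.

\bibitem{BCMS} V.~Bucarey L\'opez, S.~Calder\'on, G.~Mu\~noz, and F.~Semet. Decision-focused predictions via pessimistic bilevel optimization: complexity and algorithms. arXiv:2312.17640.

\bibitem{Buc} C.~Buchheim. Bilevel linear optimization belongs to NP and admits polynomial-size KKT-based reformulations. \emph{Operations Research Letters}, 51:618--622, 2023.

\bibitem{CFKMS} K.~Casel, H.~Fernau, M.~Khosravian Ghadikolaei, J.~Monnot, and F.~Sikora. On the complexity of solution extension of optimization problems. arXiv:1810.04553. See also their paper Extension of some edge graph problems: standard and parameterized complexity, in \emph{FCT}, 2019.

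\bibitem{EG} A.~N. Elmachtoub and P.~Grigas. Smart ``predict, then optimize''. \emph{Management Science}, 68:9--26, 2022.

\bibitem{GHJ} C.~Gr\"une, D.~Henke, B.~Johannes, E.~Ley, M.~Merkert, J.~B. Orlin, and L.~Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

\bibitem{GOW} C.~Gr\"une, J.~B. Orlin, and L.~Wulf. Linear objective problems: a complexity framework for bilevel optimization. arXiv:2611.11375, 2026.

\bibitem{Has} J.~H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48:798--859, 2001.

\bibitem{HSV} K.-U. H\"offgen, H.-U. Simon, and K.~S. Van Horn. Robust trainability of single neurons. \emph{Journal of Computer and System Sciences}, 50:114--125, 1995.

\bibitem{JCG} P.~Jeavons, D.~Cohen, and M.~Gyssens. Closure properties of constraints. \emph{Journal of the ACM}, 44:527--548, 1997.

\bibitem{Jer} R.~G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. \emph{Mathematical Programming}, 32:146--164, 1985.

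\bibitem{JPY} D.~Jim\'enez, B.~K. Pagnoncelli, and H.~Yaman. Pessimistic bilevel optimization approach for decision-focused learning. arXiv:2501.16826, 2025.

\bibitem{LR} N.~C. Leung and V.~Reiner. The signature of a toric variety. \emph{Duke Mathematical Journal}, 111:253--286, 2002.

\bibitem{LS} R.~Loewy and H.~Schneider. Indecomposable cones. \emph{Linear Algebra and its Applications}, 11:235--245, 1975.

\bibitem{Meg} N.~Megiddo. On the complexity of polyhedral separability. \emph{Discrete \& Computational Geometry}, 3:325--337, 1988.

\bibitem{Rot} T.~Rothvoss. The matching polytope has exponential extension complexity. \emph{Journal of the ACM}, 64(6), 2017.

\bibitem{Sch} A.~Schrijver. \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{SC} N.~Sugishita and M.~Carvalho. On the computational complexity of bilevel integer linear programming. arXiv:2607.15369, 2026.

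\bibitem{Wra} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoretical Computer Science}, 3:23--33, 1976.

\end{thebibliography}

\appendix

\section*{Appendix A: Proof of Theorem~\ref{thm:dichotomy}(c)}

\begin{proof}
We adapt the hitting set reduction for halfspaces \cite{HSV}. Let $S_1,\dots,S_m\subseteq[K]$ be non-empty, and let $\tau$ be the least size of a set meeting all of them. For every constant $\kappa$, it is NP-hard to distinguish $\tau\le k$ from $\tau>\kappa k$, where $k$ is part of the input \cite{BGLR}.

Fix a vertex $u$ and a rational $g\in U_u$. There are rational constants $0<\delta\le\Delta$ such that $\ell(y,g)$ is $0$ on $U_u$ and lies in $[\delta,\Delta]$ elsewhere. Take the observations $(-e_j,g)$ for $j\in[K]$ and $(\one_{S_i},g)$ for $i\in[m]$, where $e_j$ is the $j$-th unit vector. We claim that
\[
\delta\tau\le N\cdot\OPT(\D)\le\Delta\tau .
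\]

Given a hitting set $H$, let column $j$ of $\omega$ be $Kg$ if $j\in H$, and $-g$ otherwise. All predictions are positive multiples of $g$, except those on $-e_j$ with $j\in H$. This gives the upper bound.

For the lower bound, take any $\omega$. Put $j$ into $H$ whenever $(-e_j,g)$ has positive loss, and add one element of $S_i$ whenever $(\one_{S_i},g)$ has positive loss. If $H$ missed some $S_i$, then
\[
0=\omega\one_{S_i}+\sum_{j\in S_i}\omega(-e_j)
\]
would be a sum of vectors of $U_u$. But $U_u$ is closed under addition, and $0\notin U_u$ because $V$ has more than one point. So $H$ is a hitting set, and at least $\tau$ losses are positive.

Since $\kappa$ is arbitrary, the claim rules out every constant approximation factor. Taking $\kappa\ge\Delta/\delta$ and $M=\Delta k/N$ gives NP-hardness of $\SR$.
\end{proof}

\section*{Appendix B: Proof of Corollary~\ref{cor:classes}}

\begin{proof}
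(a) Let $V=v_0+\sum_k[0,g_k]$. Optimal faces, and hence losses, add over Minkowski sums. The loss on $[0,g_k]$ is zero exactly when $c^\top g_k=0$ or $(c^\top g_k)(y^\top g_k)>0$. So each $U_{V^*(c)}$ is an intersection of open halfspaces.

(b) Only edges need to be checked. Let $F=[u,u']$ have interior angles $\theta$ at $u$ and $\theta'$ at $u'$. The edge leaving $F$ at $u$ makes an angle $\pi-\theta$ with the vector $u-u'$. So its direction is feasible at $u'$ exactly when $\pi-\theta\le\theta'$. The edge leaving at $u'$ gives the same condition. Now apply Lemma~\ref{lem:convex}(c).

(c) Affine cubes are zonotopes. Conversely, let $V$ be a $0/1$ polytope with a locally convex normal fan. One at a time, delete any coordinate that is constant on $V$, or that agrees on $V$ with another coordinate or its complement. These deletions are affine isomorphisms and preserve Lemma~\ref{lem:convex}(c).

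Suppose an edge $[u,w]$ changes two coordinates $j\ne k$. After complementing coordinates, assume $u_j=u_k=0$ and $w_j=w_k=1$. The edge leaves the face $F=\{v\in V:v_j=0\}$. Hence $F+\eta(w-u)\subseteq[0,1]^n$ for some $\eta>0$, and every vertex with $v_j=0$ has $v_k=0$. By symmetry the converse also holds. So $v_j=v_k$ on $V$, a contradiction.

Thus each edge changes exactly one coordinate. No coordinate is constant and the graph of $V$ is connected, so all $n$ axis directions occur and $V$ is full-dimensional. Each vertex then has at least $n$ neighbors, which must be its $n$ neighbors in the cube. Therefore $V=[0,1]^n$.
\end{proof}

\section*{Appendix C: Proof of Theorem~\ref{thm:few}(c)}

\begin{proof}
We reduce from satisfiability with non-empty clauses. First add the clause $X\vee\neg X$ for each variable $X$. Build a graph with one node per literal and one node per clause. Join complementary literals, and join each clause to its literals. Let $S$ be the set of clause nodes, let $d$ be the degree vector, and let
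\[
V=\{v\ge0: v_j+v_k\le1\text{ for each edge }jk\}.
\]
This set is bounded because no node is isolated. Each literal lies in a triangle, and each clause is adjacent to a literal. So $\frac12\one$ is the only point at which all edge constraints are tight. Summing these constraints shows that $V^*(-d)=\{\frac12\one\}$.

Take the three observations
\[
\bigl((1,0),\one\bigr),\qquad\bigl((1,1),-d\bigr),\qquad\bigl((1,2),\one_S\bigr).
\]
The possible triples of predictions are exactly those with $y^3=2y^2-y^1$.

Suppose the regret is zero. The unit vectors are feasible, so the first observation gives $y^1>0$ in every coordinate. Each coordinate of $\frac12\one$ can be lowered, so the second gives $y^2<0$. Hence $y^3<0$. Let $v\in V^*(y^3)$. The third observation forces $v$ to vanish on $S$, and optimality means that no coordinate of $v$ can be raised. So each clause contains a literal of value $1$. Complementary literals cannot both have value $1$, and the formula is satisfiable.

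Conversely, let $v$ be the indicator vector of the true literals of a satisfying assignment. Then $v\in V$. Every other node is adjacent to a true literal, so $V^*(-v)=\{v\}$. As $U_v$ is open, it contains $y^3=-v-\eta\one$ for small $\eta>0$. Put $y^2=-\eta'd$, with $\eta'>0$ so small that $y^1=2y^2-y^3$ is positive. All three losses are zero.
\end{proof}

\end{document}
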